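# EXPONENTIAL COMPLEXITY OF THE UNRESTARTED FLETCHER–REEVES AND DAI–YUAN METHODS UNDER EVERY DESCENT LINE SEARCH FOR NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no descent line search gives the unrestarted Fletcher–Reeves or Dai–Yuan method a polynomial iteration bound on nonconvex functions with Lipschitz gradients. For each small $\epsilon$ we construct one smooth function of $O(\epsilon^{-2})$ variables, bounded below, on which these methods need $\exp(\Omega(\epsilon^{-2}))$ iterations to reduce the gradient norm to $\epsilon$. The bound holds for all nonnegative step lengths that do not increase the objective; for the Dai–Yuan method the directions are assumed to be descent directions. The order of the exponent is sharp. If the steps need only keep the iterates in the initial level set, we obtain the lower bound $\exp(\Omega(\epsilon^{-1}))$. Exponential lower bounds persist when the Polyak–Łojasiewicz inequality holds on that level set.

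## 1. Introduction

Conjugate gradient methods are widely used for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}, \tag{1.1}$$

where $f$ has gradient $g$. With $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, a method without restarts has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

We shall refer to the Fletcher–Reeves [8], Dai–Yuan [5], Polak–Ribière–Polyak, Liu–Storey and conjugate descent formulas:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},$$

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}.$$

The first two are the end points of the family of Dai and Yuan [6],

$$\beta_k=\frac{\|g_k\|^2}{\nu\|g_{k-1}\|^2+(1-\nu)d_{k-1}^Ty_{k-1}},\qquad 0\le\nu\le1. \tag{1.3}$$

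Grippo and Lucidi [10] and Wei, Li and Qi [13] made the PRP method globally convergent by changing only its line search. The Armijo-type line search (ATLS) of [13] has parameters $\alpha\in[0,\frac12)$, $\mu>0$ and $\rho_0,c\in(0,1)$. It accepts the largest $t\in\{\phi_k,\phi_k\rho_0,\phi_k\rho_0^2,\dots\}$ such that

$$f(x_k+td_k)-f(x_k)\le\alpha t\,g_k^Td_k-\tfrac\mu2t^2\|d_k\|^2 \tag{1.4}$$

and such that the resulting next direction satisfies the sufficient descent condition

$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2. \tag{1.5}$$

As in [13], the first trial steps satisfy $\phi_k\ge\phi_0$ for some $\phi_0>0$. Remarks 2.1–2.3 of [13] ask whether the same device works for the FR, CD and LS formulas. Behind these questions lies a broader one: *how much can the choice of step lengths do for a fixed formula?*

The FR method is known to converge with exact searches (Zoutendijk [16]) and with suitable strong Wolfe searches (Al-Baali [1]). The DY method converges with Wolfe searches [5]. Armijo-type searches were studied by Dai [4]. The classical proofs rest on the divergence of the harmonic series and give no polynomial bound; see also the survey [14].

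Powell [12] observed that the FR method can keep a poor search angle indefinitely on a quadratic in two variables. For strongly convex functions and exact searches, Das Gupta, Freund, Sun and Taylor [7] obtained nonasymptotic bounds, and computed examples on which a few FR steps do no better than steepest descent. Polynomial bounds for nonconvex problems are available for methods with restarts [3, 11]. The benchmark is the $O(\epsilon^{-2})$ bound of steepest descent, which is optimal for Lipschitz gradients [2].

The purpose of this paper is to determine the best complexity that a monotone line search can give to the methods (1.3). Let $\mathcal F(L,\Delta)$ be the set of pairs $(f,x_1)$, in any dimension, such that $g$ is $L$-Lipschitz on $\mathbb R^n$ and $f(x_1)-\inf f\le\Delta$.

**Definition.** A *run* of (1.3) is a sequence $x_1,\dots,x_N$ generated by (1.2) and (1.3) such that, for $k<N$, we have $t_k\ge0$, $g_k\ne0$, the denominators are nonzero, and $g_k^Td_k<0$ in case $\nu<1$. A sequence is *$\Gamma$-monotone* if

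$$f(x_k)\le f(x_i)+\Gamma\qquad\text{whenever } i\le k. \tag{1.6}$$

The case $\Gamma=0$ covers the exact, Armijo, Goldstein and Wolfe searches and those of [10, 13]. The case $\Gamma=\Delta$ covers every rule that stays in the initial level set, including the nonmonotone search of [9].

Our main result, Theorem 3.5, gives a single pair in $\mathcal F(L,\Delta)$ on which *every* $\Gamma$-monotone run needs at least

$$\exp\left(\frac{c_1L\Delta}{\epsilon^2+\epsilon\sqrt{L\Gamma}}\right)$$

iterations to reach $\|g_k\|\le\epsilon$, provided that the exponent is large. Here $c_1>0$ is an absolute constant. The steps may be chosen with complete knowledge of $f$. For $\Gamma=0$ we prove an upper bound of the same form.

The function is a chain of blocks that become active one at a time, a standard device in lower bounds [2, 15]. The rescaling of $d_k$ used below comes from the classical convergence proofs, and Powell's example can be read as conservation of angular momentum. The new ingredient is a block that doubles this conserved quantity for every admissible choice of steps.

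In Section 2 we construct the function. In Section 3 we prove the lower bounds. Section 4 contains the matching upper bound and a comparison with the PRP, LS and CD methods. Final remarks are given in Section 5.

## 2. The test function and its properties

We first rescale the directions. If the $\beta_k$ are nonzero, put

$$\omega_k=\frac1{\|g_1\|^2\beta_2\cdots\beta_k},\qquad p_k=\omega_kd_k,\qquad \tau_k=\frac{t_k}{\omega_k},\qquad p_0=0.$$

Then (1.2) becomes

$$p_k=p_{k-1}-\omega_kg_k,\qquad x_{k+1}=x_k+\tau_kp_k. \tag{2.1}$$

For the family (1.3), the vectors $p_k$ grow slowly.

**Lemma 2.1.** *For a run of (1.3) and $k<N$, let $\gamma_k=\omega_k\|g_k\|^2$ and $\eta_k=-g_k^Tp_k$. Then $\omega_k>0$,*

$$\nu\gamma_k+(1-\nu)\eta_k=1,\qquad \|p_k\|^2-\|p_{k-1}\|^2=\frac{2\gamma_k\eta_k-\gamma_k^2}{\|g_k\|^2}, \tag{2.2}$$

*and either $\gamma_k\le1$ or $0<\eta_k\le1$. Moreover,*

$$\|p_k\|\le\sum_{i=1}^k\frac1{\|g_i\|}. \tag{2.3}$$

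*Proof.* We have $\gamma_1=\eta_1=1$ and $g_k^Tp_{k-1}=\gamma_k-\eta_k$. By (1.3),

$$\gamma_k=\frac{\omega_{k-1}\|g_k\|^2}{\beta_k}=\nu\gamma_{k-1}+(1-\nu)(\gamma_k-\eta_k+\eta_{k-1}).$$

Thus $\nu\gamma_k+(1-\nu)\eta_k$ does not depend on $k$. The second identity follows by squaring $p_{k-1}=p_k+\omega_kg_k$.

If $\nu=1$, then $\gamma_k=1$. If $\nu<1$, both $\gamma_k$ and $\eta_k$ have the sign of $\omega_k$, so all three are positive by (2.2). In that case $\gamma_k>1$ implies $\eta_k\le1$.

When $\gamma_k\le1$, we have $\|p_k-p_{k-1}\|\le1/\|g_k\|$. When $0<\eta_k\le1$, the inequality $2\gamma_k\eta_k-\gamma_k^2\le\eta_k^2$ gives $\|p_k\|^2\le\|p_{k-1}\|^2+\|g_k\|^{-2}$. In both cases $\|p_k\|\le\|p_{k-1}\|+1/\|g_k\|$. $\square$

We now construct a function on which progress forces $\|p_k\|$ to grow exponentially. Fix

$$\ell=400,\qquad R=\ell^2.$$

The parameters of the construction are an integer $m\ge1$, a stiffness $K\ge1$ and a smoothing width $\delta\in[0,\frac12]$. A constant is called *absolute* if it depends on none of them.

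**Auxiliary functions.** Let $q_0(t)$ equal $0$ for $t\le0$, $t^2$ for $0\le t\le\frac12$, and $t-\frac14$ for $t\ge\frac12$. Fix a $C^\infty$ probability density $\vartheta$ supported in $[0,1]$, and put

$$q(t)=\int q_0(t-\delta y)\vartheta(y)\,dy.$$

The function $q$ is convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$. Its derivative is $2$-Lipschitz, and $t-1\le q(t)\le\max\{t,0\}$. It is $C^\infty$ when $\delta>0$. Furthermore,

$$q(t)\le q'(t)^2+4\delta^2\qquad(t\le1). \tag{2.4}$$

Indeed, $q(t)\le4\delta^2$ for $t\le2\delta$. For $2\delta\le t\le1$ we have $q(t)\le t^2$ and $q'(t)\ge q_0'(t/2)=t$.

Let $\psi(z)=q(2R-z)-q(R-z)$. Then $-1\le\psi'\le0$, $\psi(z)=R$ for $z\le R-1$, and $\psi(z)=q(2R-z)$ for $z\ge R$.

Finally, fix three $C^\infty$ functions, independent of $m$, $K$ and $\delta$:

- $\chi:\mathbb R\to[0,1]$ is nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.
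- $h:\mathbb R\to[0,1]$ is supported in $[-1,1]$, and $h'(0)=1$.
- $\rho:\mathbb R\to[1,R]$ equals $R$ on $(-\infty,1]$. On $[2,\infty)$ it is nondecreasing and at most $3$. Also $\rho'=1/\ell$ on $[3,3+\ell]$ and $\rho'=0$ on $[R,\infty)$.

**The test function.** Split $x\in\mathbb R^{3m}$ into blocks $\xi_j=(z_j,w_j,v_j)$, $1\le j\le m$, and write

$$u_j=(w_j,v_j),\qquad s_j=z_j+\tfrac14w_j,\qquad s_{m+1}=0.$$

Define

$$T_j=q(\tfrac32R-s_j)+\psi(z_j)+Kq(-1-s_j)+Kq\big(\|u_j\|-\rho(s_{j+1})\big), \tag{2.5}$$

$$E_0=0,\qquad E_j=T_1+\dots+T_j,\qquad F=E_m+\sum_{j=1}^m\chi(E_{j-1})h(s_j). \tag{2.6}$$

All terms are nonnegative, and $F=0$ when every block equals $(2R,0,0)$. If $\delta>0$, then $F$ is $C^\infty$, because $\rho\ge1$.

The starting point $x^\circ$ has every block equal to $\xi^\circ=(0,0,R/2)$. With $H=q(\frac32R)+R+h(0)$ we have

$$F(x^\circ)\le mH,\qquad H+3\le3R. \tag{2.7}$$

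The terms have the following roles. The last sum in (2.6) holds block $j$ at rest until the earlier blocks are nearly minimized. The first term of (2.5) then pushes $u_j$ along a line at distance $R/2$ from the origin, which creates angular momentum. The second term carries the block into a region where this angular momentum is conserved. The last term lets block $j+1$ advance only if $u_j$ is confined to a small disc, and this requires a large $p_k$.

Put $\zeta=(1,\frac14,0)$ and

$$\lambda_j=1+\sum_{i>j}\chi'(E_{i-1})h(s_i)\ge1.$$

By the chain rule,

$$-\nabla_{\xi_j}F=A_j\,\zeta+B_j\,(1,0,0)-W_j\,\big(0,\,u_j/\|u_j\|\big), \tag{2.8}$$

where $W_0=0$ and

$$\begin{aligned}
W_j&=\lambda_jKq'\big(\|u_j\|-\rho(s_{j+1})\big)\ge0,\\
B_j&=-\lambda_j\psi'(z_j)\in[0,\lambda_j],\\
A_j&=\lambda_j\big[q'(\tfrac32R-s_j)+Kq'(-1-s_j)\big]-\chi(E_{j-1})h'(s_j)+W_{j-1}\rho'(s_j).
\end{aligned}$$

The last term of (2.8) is zero when $\|u_j\|\le1$. We shall use three consequences of these formulas:

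$$A_j\ge0\ \text{ if } s_j\ge2;\qquad A_j\ge W_{j-1}/\ell\ \text{ if } 3\le s_j\le3+\ell;\qquad A_j=0\ \text{ if } s_j\ge\tfrac32R. \tag{2.9}$$

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ such that $\nabla F$ is $C_0K$-Lipschitz on $\mathbb R^{3m}$.*

*Proof.* It suffices to treat $\delta>0$, since $\nabla F$ converges pointwise as $\delta\to0$. Below, $C$ denotes absolute constants.

The last term of (2.5) vanishes for $\|u_j\|\le1$, so $\|\nabla^2T_j\|\le CK$. Each block occurs in at most two of the $T_i$. Hence $\|\nabla^2E_j\|\le CK$ for every $j$. Since $E_j\ge0$, it follows that $\|\nabla E_j\|^2\le CKE_j$.

Now differentiate the last sum in (2.6) twice. The terms in which $\chi$ is not differentiated form a block diagonal matrix of norm at most $C$. The other terms vanish unless $1<E_{j-1}<2$ and $|s_j|<1$. At a given point at most one index $j$ has these properties, because $|s_j|<1$ implies $E_j>2$. For that index, $\|\nabla E_{j-1}\|^2\le CK$, so these terms have norm at most $CK$. $\square$

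**Lemma 2.3.** *There is an absolute constant $C_1\ge1$ such that, on $\mathbb R^{3m}$,*

$$\min\{1,F\}\le C_1\|\nabla F\|^2+12Km\delta^2. \tag{2.10}$$

*In particular, if $24Km\delta^2\le1$, then $\|\nabla F\|\ge c_0:=(2C_1)^{-1/2}$ wherever $F\ge1$.*

*Proof.* Let $G_j=\|\nabla_{\xi_j}F\|$, $G_0=0$ and $M=\sup|\rho'|$. By enlarging $C_1$, we may assume that $\|\nabla F\|<1/(2+2M)$. From (2.8),

$$|A_j+B_j|\le G_j,\qquad W_j\le G_j+\tfrac14|A_j|.$$

Thus $W_j\le\frac54G_j+\frac14\lambda_j<\lambda_j$. By the definition of $W_j$, this gives

$$\|u_j\|<\rho(s_{j+1})+1\le R+1.$$

If $B_j>0$, then $z_j>R-1$, so $s_j\ge2$ and $A_j\ge0$. Hence in all cases

$$|A_j|\le G_j,\qquad B_j\le G_j,\qquad W_j\le2G_j.$$

Suppose now that $E_{j-1}\le1$. Then $\chi(E_{j-1})=0$, and the formula for $A_j$ yields

$$q'(\tfrac32R-s_j)\le G_j+2MG_{j-1}<1.$$

So $s_j>\frac32R-1$. The third term of $T_j$ therefore vanishes. Also $z_j\ge R$, so $\psi(z_j)=q(2R-z_j)$ and $q'(2R-z_j)\le B_j<1$. Inequality (2.4) now applies to the three remaining terms and gives

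$$T_j\le(G_j+2MG_{j-1})^2+B_j^2+W_j^2+12K\delta^2\le C(G_j^2+G_{j-1}^2)+12K\delta^2.$$

Let $j^*$ be the first index with $E_{j^*}>1$. If there is none, let $j^*=m$; then $F=E_m$. In either case $\min\{1,F\}\le E_{j^*}$. Summing the last inequality over $j\le j^*$ proves (2.10). $\square$

## 3. Lower bounds

We first study the iteration on $F$ without specifying a formula for $\beta_k$.

**Assumption A.** The points $x_1=x^\circ,x_2,\dots,x_N$ are generated by (1.2) for $f=F$, with $t_k\ge0$ and $\beta_k>0$. The sequence is $\Gamma$-monotone, and $K\ge\Gamma+3R$.

Under this assumption (2.1) holds with $\omega_k>0$ and $\tau_k\ge0$. We write $z_j(k)$, $A_j(k)$, and so on, for values at $x_k$.

For $1\le j\le m+1$, let $k_j$ be the first index with $E_{j-1}(k_j)<2$, or $\infty$ if there is none. Then $1=k_1\le k_2\le\cdots$. In the next three lemmas we discard any iterates after $x_{k_{m+1}}$, so that $N\le k_{m+1}$.

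**Lemma 3.1.** *Suppose that Assumption A holds. If $k\le k_j$, the blocks $j,\dots,m$ of $x_k$ equal $\xi^\circ$. Moreover, for all $i\le m$ and $k\le N$,*

$$s_i(k)\ge-3,\qquad \|u_i(k)\|\le\rho(s_{i+1}(k))+2\le R+2. \tag{3.1}$$

*Proof.* Suppose that the blocks $j,\dots,m$ equal $\xi^\circ$ and that $E_{j-1}\ge2$. For $i\ge j$ we then have $\lambda_i=1$, $B_i=W_i=0$ and $A_i=1-h'(0)=0$. The first assertion follows from (2.1) by induction on $k$.

Every $k\le N$ satisfies $k_j\le k\le k_{j+1}$ for some $j\le m$. At $x_{k_j}$ we have $T_i<2$, and hence $h(s_i)=0$, for all $i<j$. The first assertion gives

$$F(x_{k_j})\le2+(m-j+1)H,\qquad F(x_k)\ge E_j(k)+(m-j)H-1.$$

By (1.6) and (2.7), $E_j(k)\le H+3+\Gamma\le K$. So for $i\le j$ each of the last two terms of $T_i$ is at most $K$. Since $q(t)\ge t-1$, this proves (3.1) for $i\le j$. The remaining blocks equal $\xi^\circ$ and satisfy (3.1) directly. $\square$

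Let $\pi_j(k)\in\mathbb R^2$ be the $u_j$-component of $p_k$, and put

$$P_j(k)=\sum_{i\le k}\omega_iA_j(i).$$

For plane vectors write $(w,v)\wedge(w',v')=vw'-wv'$. Let $a_j$, $b_j$ and $e_j$ be the first indices at which, respectively,

$$s_j>3,\qquad s_j>3+\ell,\qquad z_j>2R-3.$$

The next lemma describes the motion of one block.

**Lemma 3.2.** *Suppose that Assumption A holds and $k_{j+1}<\infty$. Then $k_j<a_j\le b_j\le e_j\le k_{j+1}$. With $I_j=P_j(e_j-1)$, the following statements hold.*

(i) *For $k<b_j$, block $j$ of $p_k$ equals $P_j(k)\zeta$.*

(ii) *For $a_j\le k<e_j$ we have $s_j(k)>3$. For $a_j-1\le k<e_j$ we have $0<P_j(k)\le I_j$.*

(iii) *For $e_j\le k\le N$ we have $A_j(k)=0$, the $z_j$-component of $p_{k-1}$ is at least $I_j$, and*

$$u_j(k)\wedge\pi_j(k-1)=RI_j/8. \tag{3.2}$$

*Proof.* At $k=k_{j+1}$ we have $\psi(z_j)<2$, so $z_j>2R-3$. Hence $e_j\le k_{j+1}$. By Lemma 3.1, $a_j>k_j$, and $\rho(s_{j+1}(k))=R$ for $k\le e_j$.

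*Step 1.* Suppose that $k\le e_j$, that $\xi_j(k)$ lies on the line $\xi^\circ+\mathbb R\zeta$, and that $s_j(k)\le3+\ell$. On this line $s_j=\frac{17}{16}z_j$, so (3.1) gives $|z_j(k)|\le3+\ell$. Consequently $k<e_j$, $B_j(k)=0$ and $W_j(k)=0$. Block $j$ of $-g_k$ is then $A_j(k)\zeta$.

Induction with (2.1) proves (i). It also shows that $b_j\le e_j$ and that $\xi_j(k)$ lies on the line for $k\le b_j$. Since $s_j$ increases from $x_{a_j-1}$ to $x_{a_j}$, and $\tau_{a_j-1}\ge0$, we have $P_j(a_j-1)>0$.

*Step 2.* We claim that, for $a_j\le k\le e_j$,

$$v_j(k)=R/2,\qquad 0\le w_j(k)\le z_j(k)/4,\qquad s_j(k)>3. \tag{3.3}$$

This holds at $k=a_j$ by Step 1. Suppose that it holds up to some $k<e_j$. At those iterates $z_j\le2R$, so $\|u_j\|<R$ and $W_j=0$. Also $A_j\ge0$ by (2.9). Thus $P_j(k)\ge P_j(k-1)>0$, and block $j$ of $p_k$ has the form

$$P_j(k)\zeta+(Q,0,0),\qquad Q\ge0. \tag{3.4}$$

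A nonnegative step along this vector preserves (3.3). This proves the claim and (ii). By Steps 1 and 2, the form (3.4) holds at $k=e_j-1$.

*Step 3.* If $z_j(k)>2R-3$, then (3.1) gives $s_j(k)\ge\frac32R$, so $A_j(k)=0$. The $z_j$-component of $-g_k$ is then $B_j(k)\ge0$. By induction from (3.4), for every $k\ge e_j$ we have $z_j(k)>2R-3$, and the $z_j$-component of $p_{k-1}$ is at least $I_j$.

At $k=e_j$, identity (3.2) follows from $v_j=R/2$ and $\pi_j(e_j-1)=(I_j/4,0)$. For $e_j\le k<N$, the difference $\pi_j(k)-\pi_j(k-1)$ is a multiple of $u_j(k)$, because $A_j(k)=0$. The difference $u_j(k+1)-u_j(k)$ is a multiple of $\pi_j(k)$. Therefore

$$u_j(k+1)\wedge\pi_j(k)=u_j(k)\wedge\pi_j(k)=u_j(k)\wedge\pi_j(k-1),$$

which proves (3.2). $\square$

The following doubling property is the main step.

**Lemma 3.3.** *Suppose that Assumption A holds, $2\le j\le m$ and $k_{j+1}<\infty$. Then $I_j\ge2I_{j-1}$.*

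*Proof.* Write $a=a_j$, $b=b_j$, $u=u_{j-1}$ and $\pi=\pi_{j-1}$. Since $a>k_j\ge e_{j-1}$, Lemma 3.2(iii) applies to block $j-1$ at all indices $k\ge a$.

At $k=a$ and $k=b$ we have $s_j>3$, so $\|u\|\le5$ by (3.1). Thus (3.2) gives

$$\|\pi(a-1)\|\ge RI_{j-1}/40. \tag{3.5}$$

For $a\le k<b$ we have $3<s_j(k)\le3+\ell$. The $u$-component of $g_k$ then has norm $W_{j-1}(k)\le\ell A_j(k)$, by (2.8) and (2.9). Hence

$$\|\pi(k)-\pi(a-1)\|\le\ell\,\big(P_j(k)-P_j(a-1)\big)\le\ell I_j\qquad(a-1\le k<b). \tag{3.6}$$

Let $\tau=\sum_{k=a-1}^{b-1}\tau_k$. By parts (i) and (ii) of Lemma 3.2,

$$\ell<s_j(b)-s_j(a-1)=\tfrac{17}{16}\sum_{k=a-1}^{b-1}\tau_kP_j(k)\le2\tau I_j. \tag{3.7}$$

Project $u(b)-u(a-1)=\sum_{k=a-1}^{b-1}\tau_k\pi(k)$ on the direction of $\pi(a-1)$. By (3.6) and (3.1),

$$\tau\big(\|\pi(a-1)\|-\ell I_j\big)\le5+(R+2)\le2R.$$

Together with (3.7) and $R=\ell^2$, this gives

$$\|\pi(a-1)\|\le(\ell+4R/\ell)I_j=5\ell I_j.$$

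Comparing with (3.5), we obtain $I_j\ge(\ell/200)I_{j-1}=2I_{j-1}$. $\square$

These lemmas give a result for every method (1.2) with positive $\beta_k$.

**Theorem 3.4.** *Suppose that Assumption A holds and that, for some $j\in\{1,\dots,m\}$,*

$$F(x_N)<2+(1-j/m)F(x_1).$$

*Then there is an index $k<N$ such that $F(x_i)\ge2$ for all $i\le k$ and*

$$\|d_k\|\ge2^{j-1}\beta_2\cdots\beta_k.$$

*Proof.* For $i<k_{j+1}$, Lemma 3.1 and (2.7) give

$$F(x_i)\ge2+(m-j)H\ge2+(1-j/m)F(x_1).$$

So $k_{j+1}\le N$. Take $k=k_{j+1}-1$.

We have $A_1\ge0$ everywhere and $A_1(1)=1$, so $I_1\ge\omega_1$. Lemmas 3.2(iii) and 3.3 now give $\|p_k\|\ge I_j\ge2^{j-1}\omega_1$, which is the stated inequality. $\square$

For the family (1.3), Theorem 3.4 can be compared with Lemma 2.1. Assume that $24Km\delta^2\le1$ and $K\ge\Gamma+3R$. We have $\|g_1\|^2=\|\zeta\|^2=17/16$, so $\omega_1>\frac12$. At the index supplied by the theorem, (2.3) and Lemma 2.3 give

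$$2^{j-2}\le\|p_k\|\le k/c_0.$$

Therefore every $\Gamma$-monotone run of (1.3) on $F$ from $x^\circ$ satisfies

$$F(x_k)\ge2+(1-j/m)F(x_1)\qquad\text{for } k\le c_02^{j-2},\ \ 1\le j\le m. \tag{3.8}$$

We can now prove the main result.

**Theorem 3.5.** *There are absolute constants $c_1,\Lambda_0>0$ with the following property. Let $L,\Delta,\epsilon>0$ and $\Gamma\ge0$ satisfy*

$$\Lambda:=\frac{L\Delta}{\epsilon^2+\epsilon\sqrt{L\Gamma}}\ge\Lambda_0.$$

*Then there is a pair $(f,x_1)\in\mathcal F(L,\Delta)$, with $f\in C^\infty(\mathbb R^n)$ and $n\le\Lambda$, such that for every $\nu\in[0,1]$ and every $\Gamma$-monotone run of (1.3) from $x_1$,*

$$\|g_k\|>\epsilon\qquad\text{for all } k\le\exp(c_1\Lambda).$$

*In particular, for small $\epsilon$, monotone runs need more than $\exp(c_1L\Delta/\epsilon^2)$ iterates in the worst case. Runs that stay in the initial level set need more than $\exp\big(c_1\sqrt{L\Delta}/(2\epsilon)\big)$.*

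*Proof.* Let $C_2=4C_0/c_0^2\ge1$, and choose

$$K=3R+\frac{\sqrt{L\Gamma}}\epsilon,\qquad m=\Big\lfloor\frac\Lambda{9R^2C_2}\Big\rfloor,\qquad \delta=(24Km)^{-1/2}.$$

Put $f(x)=aF(x/r)$ and $x_1=rx^\circ$, where

$$r=\frac{2C_0K\epsilon}{c_0L},\qquad a=\frac{2\epsilon r}{c_0}=\frac{C_2K\epsilon^2}L.$$

By Lemma 2.2, $g$ has Lipschitz constant $aC_0K/r^2=L$. Since $K\epsilon^2\le3R(\epsilon^2+\epsilon\sqrt{L\Gamma})$, we have

$$f(x_1)-\inf f\le3Rma\le9R^2C_2\,m\,\Delta/\Lambda\le\Delta.$$

Formula (1.3) is invariant under this scaling. A $\Gamma$-monotone run for $f$ thus corresponds to a $(\Gamma/a)$-monotone run for $F$, and

$$\frac\Gamma a\le\frac{L\Gamma}{K\epsilon^2}\le\frac{\sqrt{L\Gamma}}\epsilon=K-3R.$$

By (3.8) with $j=m$ and Lemma 2.3, we get $\|g_k\|\ge ac_0/r=2\epsilon$ for $k\le c_02^{m-2}$. This number exceeds $\exp(c_1\Lambda)$ for suitable $c_1$ and $\Lambda_0$.

For the last two assertions take $\Gamma=0$ and $\Gamma=\Delta$. In the second case $\Lambda\ge\sqrt{L\Delta}/(2\epsilon)$ whenever $\epsilon^2\le L\Delta$. $\square$

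The slow progress does not depend on the presence of saddle points or nonglobal minimizers.

**Corollary 3.6.** *There is an absolute constant $c_2>0$ such that, for every sufficiently large $\kappa$, there are a function $f$ and a point $x_1$ with the following properties. The gradient is $L$-Lipschitz for some $L$, $\min f=0$, every stationary point is a global minimizer, and the Polyak–Łojasiewicz inequality*

$$\|g(x)\|^2\ge\frac{2L}\kappa f(x)$$

*holds whenever $f(x)\le f(x_1)$. Every monotone run of (1.3) from $x_1$ satisfies $f(x_k)\ge\frac12f(x_1)$ for $k\le\exp(c_2\kappa)$.*

*The same statement holds for runs that stay in the initial level set, with $\exp(c_2\sqrt\kappa)$ in place of $\exp(c_2\kappa)$.*

*Proof.* Take $f=F$ with $\delta=0$, $x_1=x^\circ$ and $L=C_0K$. By (2.10), stationary points satisfy $F=0$. On the initial level set $F\le3Rm$, so $\|\nabla F\|^2\ge F/(3RmC_1)$. The required inequality therefore holds if

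$$6RC_0C_1Km\le\kappa.$$

For monotone runs choose $K=3R$. For runs in the level set choose $\Gamma=3Rm$ and $K=3R(m+1)$. The largest admissible $m$ has order $\kappa$ in the first case and $\sqrt\kappa$ in the second. Apply (3.8) with $j=\lfloor m/2\rfloor$. $\square$

On these functions, steepest descent with step $1/L$ halves the objective within $\lceil\kappa\rceil$ iterations.

*Remark 3.1.* The level sets of $F$ are unbounded in the directions $z_j\to+\infty$. Adding $\sum_jq(z_j-Z)$ makes them bounded, raises the Lipschitz constant by at most $2$, and changes nothing where all $z_j\le Z$. Since $Z$ is arbitrary, Theorem 3.5 also holds with bounded level sets for all runs whose displacements $\|x_{k+1}-x_k\|$ obey a bound fixed in advance, however large.

## 4. Upper bounds

We now show that Theorem 3.5 is sharp for $\Gamma=0$. The argument is a quantitative form of the classical proofs [1, 5, 16]. Write $\sigma_k=-g_k^Td_k/\|d_k\|$.

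**Theorem 4.1.** *Let $(f,x_1)\in\mathcal F(L,\Delta)$, $c\in(0,1]$ and $\theta>0$. Suppose that a run $x_1,\dots,x_{N+1}$ of (1.3) satisfies, for $k\le N$,*

$$\|g_k\|\ge\epsilon,\qquad g_k^Td_k\le-c\|g_k\|^2,\qquad f(x_k)-f(x_{k+1})\ge\theta\sigma_k^2.$$

*Then $N\le c^{-1}\exp\big(4\Delta/(c\theta\epsilon^2)\big)$.*

*Proof.* Sufficient descent means that $\eta_k\ge c\gamma_k$. By (2.2), $\max\{\gamma_k,\eta_k\}\ge1$, so $\eta_k\ge c$. In both cases of Lemma 2.1 we have $2\gamma_k\eta_k-\gamma_k^2\le2\eta_k$. With $S_k=\eta_1+\dots+\eta_k$, it follows that $\|p_k\|^2\le2S_k/\epsilon^2$.

For $k\ge2$, the bounds $\eta_k\ge c$ and $S_{k-1}\ge1$ give $\eta_kS_{k-1}\ge\frac c2S_k$. Hence

$$\sigma_k^2=\frac{\eta_k^2}{\|p_k\|^2}\ge\frac{\epsilon^2\eta_k^2}{2S_k}\ge\frac{c\epsilon^2}4\,\frac{\eta_k}{S_{k-1}}\ge\frac{c\epsilon^2}4\log\frac{S_k}{S_{k-1}}.$$

Summation gives $\Delta\ge\frac14c\theta\epsilon^2\log S_N$. Since $S_N\ge cN$, the result follows. $\square$

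For ATLS we use two elementary facts. First, the Lipschitz condition and $\alpha<\frac12$ show that (1.4) holds whenever

$$0<t\|d_k\|\le\sigma_k/(L+\mu). \tag{4.1}$$

Second, if both tests hold for all $t\in(0,\bar t\,]$, then $t_k\ge\min\{\phi_0,\rho_0\bar t\,\}$.

**Corollary 4.2.** *Let $(f,x_1)\in\mathcal F(L,\Delta)$.*

(i) *For every $\nu\in[0,1]$ there is a monotone line search with which (1.3) reaches $\|g_k\|\le\epsilon$ within $\exp(16L\Delta/\epsilon^2)$ iterations.*

(ii) *The FR method with ATLS reaches $\|g_k\|\le\epsilon$ within $c^{-1}\exp(C\Delta/\epsilon^2)$ iterations, where $C$ depends only on $L$ and the line search parameters. In particular, it terminates at a stationary point or satisfies $\liminf\|g_k\|=0$.*

*Proof.* (i) Let $t_k$ be the least $t>0$ with $g(x_k+td_k)^Td_k=\frac12g_k^Td_k$. It exists because $f$ is bounded below. Then $d_k^Ty_k>0$ and $g_{k+1}^Td_k<0$. So $\beta_{k+1}\ge0$, and (1.5) holds with $c=1$.

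The Lipschitz condition gives $t_k\|d_k\|\ge\sigma_k/(2L)$. By the minimality of $t_k$, the decrease in $f$ is at least $\frac12t_k\|d_k\|\sigma_k\ge\sigma_k^2/(4L)$. Apply Theorem 4.1.

(ii) If $t\|d_k\|\le\sigma_k/L$, then $g(x_k+td_k)^Td_k\le0$, and (1.5) holds. Thus both tests hold under (4.1). Since $\|d_k\|\ge c\|g_k\|\ge c\sigma_k$, we get

$$t_k\|d_k\|\ge M\sigma_k,\qquad M=\min\{c\phi_0,\ \rho_0/(L+\mu)\}.$$

By (1.4), Theorem 4.1 applies with $\theta=\mu M^2/2$. $\square$

Part (ii) answers the question in [13, Remark 2.1] affirmatively for the class $\mathcal F(L,\Delta)$. Part (i) and Theorem 3.5 show that the best worst-case iteration count of (1.3), over all monotone line searches, is

$$\exp\big(\Theta(L\Delta/\epsilon^2)\big)\qquad\text{as } L\Delta/\epsilon^2\to\infty.$$

For comparison, we verify that three other classical formulas have no such barrier.

**Proposition 4.3.** *Let $(f,x_1)\in\mathcal F(L,\Delta)$. With ATLS, the PRP and LS methods reach $\|g_k\|\le\epsilon$ within $1+C\Delta/\epsilon^2$ iterations. So does the CD method if the constant in (1.5) is taken in $(1,2)$. Here $C$ depends only on $L$ and the line search parameters.*

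*Proof.* Suppose that $\|g_k\|\ge\epsilon$ for $k\le N+1$.

*Case 1: PRP and LS.* At a trial step $t$, sufficient descent gives

$$|\beta_{k+1}|\,\|d_k\|\le\|g_{k+1}\|\,\frac{Lt\|d_k\|^2}{c\|g_k\|^2}. \tag{4.2}$$

So (1.5) holds when $Lt\|d_k\|^2\le c(1-c)\|g_k\|^2$. Put $r_k=\|d_k\|/\|g_k\|\ge c$. Together with (4.1), this yields $t_kr_k^2\ge M$ for a constant $M>0$, as in [13, Lemma 3.3].

With $M'=1/M+L/c$, inequality (4.2) gives

$$r_{k+1}\le1+Lt_kr_k^2/c\le M'(t_kr_k)\,r_k.$$

Since $r_1=1$, we obtain $\prod_{k\le N}t_kr_k\ge c(M')^{-N}$. The arithmetic–geometric mean inequality and (1.4) now give

$$\Delta\ge\frac{\mu\epsilon^2}2\sum_{k\le N}(t_kr_k)^2\ge\frac{\mu c^2\epsilon^2N}{2(M')^2}.$$

*Case 2: CD.* Let $r=g_{k+1}^Td_k/g_k^Td_k$. Then $g_{k+1}^Td_{k+1}=-(1+r)\|g_{k+1}\|^2$. So (1.5) holds when $t\|d_k\|\le(2-c)\sigma_k/L$, and accepted steps have $r\ge c-1$. As in Corollary 4.2(ii), each step decreases $f$ by at least a fixed multiple of $\sigma_k^2$.

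Expanding $\|d_{k+1}\|^2$ gives

$$\sigma_{k+1}^{-2}=\frac{\sigma_k^{-2}+(1+2r)\|g_{k+1}\|^{-2}}{(1+r)^2}.$$

Since $c-1\le\min\{r,1\}$, we have $(c-1)(1+2r)\le2r+r^2$. Induction from $\sigma_1\ge\epsilon$ therefore gives $\sigma_k^2\ge(c-1)\epsilon^2$. Summing the decreases completes the proof. $\square$

## 5. Final remarks

For the unrestarted FR and DY methods, a monotone line search can secure global convergence on nonconvex problems, but it cannot secure polynomial complexity. The exponential bound implicit in the classical proofs has the correct order. This is a property of the formulas: the CD method coincides with them under exact searches, yet a suitable inexact search gives it the bound $O(\epsilon^{-2})$.

Our lower bounds use nonnegative steps, condition (1.6), and a dimension that grows as $\epsilon$ decreases. The constants have not been optimized, and the results say nothing about typical problems. We do not know whether the dependence on $\Gamma$ in Theorem 3.5 is sharp, or whether an exponential lower bound holds when the iterates may rise arbitrarily far above the initial level.
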